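# AN Ω(n/ρ₀²) LOWER BOUND FOR TONE'S HYBRID METHOD WITH A SMALL SAFEGUARD THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tone's hybrid method replaces the orthogonal projection in Karmarkar's algorithm by the reduced gradient of the basis formed by the largest variables. It returns to a projection when a certain ratio falls below a threshold $\rho_0$. For $n$ variables and relative accuracy $\varepsilon$, its analysis gives $O(n\rho_0^{-2}\log(1/\varepsilon))$ iterations. We show that the factors $n$ and $\rho_0^{-2}$ do multiply. For all sufficiently large $n$ and sufficiently small $\rho_0$, we construct a problem with a four-dimensional feasible region, together with a starting basis. On it the method, with exact line search, makes $\Omega(n/\rho_0^2)$ iterations without finding an optimal basis or reaching the accuracy $(\rho_0/n)^9$. At that accuracy the upper bound is therefore tight up to a factor $O(\log(n/\rho_0))$.

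**Key words:** Linear Programming, Karmarkar's Method, Reduced Gradient Method, Basis Change Rule, Lower Bound

## Introduction

Tone [9] proposed a combination of Karmarkar's algorithm [5] and the simplex method for the canonical form problem

$$\text{(P)}\qquad \min_x\ c^Tx,\quad\text{subject to } Ax=0,\ e^Tx=1,\ x\ge 0,$$

where $A$ is an $(m,n)$ matrix and $e$ is the vector of ones. The search direction $s$ is read from a simplex tableau with reduced cost vector $h$. A safeguard replaces it by a projection if $\rho=\|h\|/\|s\|$ is less than $\rho_0$. Each iteration then lowers the potential function by $\Omega(\rho_0^2)$, which gives the bound $O(n\rho_0^{-2}\log(1/\varepsilon))$.

The two factors have different origins. The factor $\rho_0^{-2}$ reflects the zigzagging of a gradient method, analyzed for quadratic functions by Akaike [1]. The factor $n$ is inherited from Karmarkar's algorithm. For that algorithm, Anstreicher [3] and McDiarmid [6] studied the worst single step, and Powell [7] showed that $\Omega(n)$ iterations can be needed on a polygon approximating a disc. Powell's result is the closest earlier work known to us, and we borrow from it the use of a polygon with many sides. The exponential lower bound of Allamigeon, Benchimol, Gaubert and Joswig [2] concerns path-following methods and exponentially long data, so it does not bear on polynomial accuracy. Shanno and Marsten [8] studied another reduced gradient variant.

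These results leave room for a bound such as $O((n+\rho_0^{-2})\log(1/\varepsilon))$. We rule this out by a run of $\Omega(n/\rho_0^2)$ iterations at accuracy $(\rho_0/n)^9$. The construction exploits Tone's basis change rule twice. One family of exchanges keeps a zigzag alive, so that exact line searches stay short. A second family keeps the iterates near the boundary of a polygon, although the barrier pushes them inward.

The result is for exact arithmetic, exact line search and a specified starting basis. It requires $n\ge n_*$ and $\rho_0\le\rho_*$ for absolute constants $n_*$ and $\rho_*$, with no relation between $n$ and $\rho_0$. The constants are far from practical, and we claim nothing for the value $\rho_0=0.1$ suggested in [9].

Part 1 describes the method and the example. Part 2 follows the iterates and proves the lower bound.

# Part 1
# The Method and the Example

## 1.1 Problem

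As in [9], problem (P) must satisfy three conditions:

(Condition 1) $x^0=e/n$ is feasible,

(Condition 2) $A$ has rank $m$,

(Condition 3) the optimum value is zero.

We also assume $c^Tx^0>0$, so that $c^Tx>0$ at every positive feasible point. The potential function is

$$f(x)=n\log c^Tx-\sum_i\log x_i. \tag{1.1.1}$$

It is unchanged when $x$ is multiplied by a positive number. We may therefore represent an iterate by any of its positive multiples.

We put $\bar A=\begin{bmatrix}A\\ e^T\end{bmatrix}$ and $D=\operatorname{diag}(x)$. A basis of $\bar A$ is specified by its set $R$ of $n-m-1$ nonbasic variables. Norms are Euclidean.

## 1.2 The Hybrid Method

For $j\in R$, let $\xi_j$ be the solution of $AD\xi=0$, $e^T\xi=0$ whose nonbasic part is the $j$th unit vector. Define

$$h_j=(Dc)^T\xi_j,\qquad s=-\sum_{j\in R}h_j\xi_j,\qquad \rho=\|h\|/\|s\|. \tag{1.2.1}$$

**Algorithm A** (Tone [9], Sections 1.3 and 1.5)

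*Step 0.* Start at $x=e/n$ with any basis.

*Step 1.* Stop if the basic solution is feasible with objective value zero, or if $c^Tx$ is below the tolerance.

*Step 2.* Compute $s$ and $\rho$. If $\rho<\rho_0$, replace $s$ by the safeguard direction, a full or partial orthogonal projection of $-Dc$.

*Step 3.* Minimize $f(D(e/n+ts))$ over $t>0$, and normalize the minimizer to obtain the new $x$.

*Step 4.* Choose linearly independent columns of $\bar A$ greedily, in decreasing order of the $x_i$, as the new basis. Return to Step 1.

The safeguard will never be called in our run, so its details do not matter.

Theorem 1.2 of [9] gives $c^Tx^k\le \exp(-k\delta_0/n)\,c^Tx^0$, where $\delta_0=\rho_0\alpha-\alpha^2/(2(1-\alpha)^2)$ and $0<\alpha<1$. For $\rho_0\le 1/2$, the choice $\alpha=\rho_0/2$ yields

$$c^Tx^k\le \exp\!\big(-k\rho_0^2/(4n)\big)\,c^Tx^0. \tag{1.2.2}$$

## 1.3 The Direction in Local Coordinates

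By a *slice* we mean an affine hyperplane of $\ker A$ that does not contain the origin.

**Proposition 1.** Let $x>0$ lie in a slice on which the variables $x_j$ $(j\in R)$ are affine coordinates. Let $g$ and $\mu$ be the gradients on the slice of $f$ and of $\frac1n\sum_i\log x_i$, with respect to the coordinates $\log x_j$ $(j\in R)$. Suppose that $g\ne0$ and $e^T\mu\ne1$.

(a) The vectors $\xi_j$ exist. After multiplying $h$ and $s$ by a common positive number, we have

$$h=(I-\mu e^T)^{-1}g,\qquad s=(I-ee^T/n)D^{-1}d, \tag{1.3.1}$$

where $d$ is the direction in the slice determined by

$$(d_j/x_j)_{j\in R}=-(I-e\mu^T)^{-1}h. \tag{1.3.2}$$

In particular, $\|s\|\le\|D^{-1}d\|$.

(b) If $x+td>0$ and $f(x+td)$ is stationary in $t$, then $x+td$ represents the result of the line search along $s$.

**Proof** The map $d\mapsto s=(I-ee^T/n)D^{-1}d$ is an isomorphism from the directions of the slice onto $\{s: ADs=0,\ e^Ts=0\}$. With $\sigma=(d_j/x_j)_{j\in R}$, it gives $s_R=(I-e\mu^T)\sigma$. This matrix is invertible, so the $\xi_j$ exist.

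The vectors $d$ and $Ds$ differ by a multiple of $x$. Hence $f$ has the same derivative along both:

$$g^T\sigma=\frac{n}{c^Tx}(Dc)^Ts=\frac{n}{c^Tx}\,h^T(I-e\mu^T)\sigma .$$

This holds for every $\sigma$, which gives the formula for $h$. Setting $s_R=-h$ gives (1.3.2).

For (b), represent the positive rays in the plane spanned by $x$ and $d$ by their points with $c^Tx=1$. On this interval $f=-\sum_i\log x_i$ is strictly convex. A stationary ray is therefore the unique minimizing ray, and it lies on the side of descent. □

## 1.4 A Polygon with Periodic Weights

Let $K$ be a large integer. In the $(a,b)$-plane, put

$$p_i=i^2-2ia+b\qquad(-K\le i\le K).$$

The lines $p_i=0$ are tangent to the parabola $b=a^2$. We give $p_i$ the weight

$$\omega_i=4,\ 6,\ 9\qquad\text{for } i\equiv0,\ 1,\ 2\pmod 3 .$$

Direct substitution shows that

$$p_{k-1}+p_{k+1}=2+2p_k,\qquad a=j+\tfrac12+\tfrac12(p_j-p_{j+1}), \tag{1.4.1}$$

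$$p_i=(i-j)(i-j-1)+(j+1-i)p_j+(i-j)p_{j+1}. \tag{1.4.2}$$

**Proposition 2.** Suppose that all $p_i$ are positive and that $p_k\le1/100$ for some $k$ with $0\le k<K$.

(a) However ties are broken, the two smallest numbers $\omega_ip_i$ have consecutive indices $j,j+1$, one of which is $k$. Both numbers are less than $7.3$. Moreover $p_j,p_{j+1}<2$, $|a-j|<2$, and $p_i\ge4/9$ for every other $i$.

(b) There is an absolute constant $C_0$ such that, if $0\le j\le K/2$, each of the following sums over $i\ne j,j+1$ has absolute value at most $C_0$:

$$\sum\frac1{p_i},\qquad \sum\frac{i-j}{p_i},\qquad \sum\frac{j+1-i}{p_i},\qquad \sum\frac{(i-j)^2}{p_i^2}.$$

**Proof** By (1.4.2), $p_i\ge1.99$ whenever $|i-k|\ge2$, so that $\omega_ip_i\ge7.96$. By (1.4.1), the smaller of the two numbers $\omega_{k\pm1}p_{k\pm1}$ is at most $2.02/(\frac16+\frac19)<7.3$, and the larger is at least $4$. Since $\omega_kp_k\le0.09$, part (a) follows.

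For $i\ne j,j+1$ we now have $p_i\ge4/9$ and $p_i=(i-j)^2+O(|i-j|)$. Hence

$$\frac1{p_i}=O\big((i-j)^{-2}\big),\qquad \frac{i-j}{p_i}=\frac1{i-j}+O\big((i-j)^{-2}\big).$$

Finally, $\big|\sum_{i\ne j}1/(i-j)\big|\le 2j/(K-j)\le2$. This proves (b). □

We measure closeness to the boundary by $\psi_j$ and by a corrected version $M_j$:

$$\psi_j=\frac1{p_j}+\frac1{p_{j+1}},\qquad M_j=\psi_j-S_j+\frac{a-j}{100}. \tag{1.4.3}$$

Here $S_j=0,\ \frac{190}{216},\ \frac{95}{216}$ for $j\equiv0,1,2\pmod3$. The use of reciprocal slacks is in the spirit of the Legendre transform coordinates of Bayer and Lagarias [4]. The unequal weights were chosen so that every forward exchange increases $M$.

**Proposition 3.** Under the assumptions of Proposition 2, if $\omega_{k+1}p_{k+1}\le\omega_{k-1}p_{k-1}$, then $M_k>M_{k-1}$.

**Proof** Put $q=\omega_{k+1}/\omega_{k-1}$ and $J=(q-1/q)/2$. For $k\equiv0,1,2$ we get $J=-\frac5{12},\ \frac{65}{72},\ -\frac5{12}$. In each case $S_k-S_{k-1}=J-\frac5{216}$.

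The assumption and (1.4.1) give

$$p_{k+1}\le\frac{2+2p_k}{1+q},\qquad p_{k-1}\ge\frac{q(2+2p_k)}{1+q}.$$

Therefore

$$\frac1{p_{k+1}}-\frac1{p_{k-1}}\ge\frac J{1+p_k}\ge J-\frac1{100},$$

and $M_k-M_{k-1}\ge\frac5{216}-\frac2{100}>0$. □

## 1.5 The Example

Fix an integer $F\ge2\cdot10^9(1001+C_0)$ and put $\Gamma=3F^2$. These are absolute constants. Given $n$ and $\rho_0$, define

$$r=\frac1{\lfloor1/(2\rho_0)\rfloor},\qquad K=\Big\lfloor\frac n{4F}\Big\rfloor,\qquad N=n-2K-10,$$

$$\Theta=n/r,\qquad \Lambda=\Theta^6,\qquad \eta=\Theta^{-3}.$$

From now on $n$ is sufficiently large and $\rho_0$ is sufficiently small. In particular, $2\rho_0\le r\le4\rho_0$ and $N\ge n/2$. Constants in $O(\cdot)$ may depend on $F$ but on nothing else. The symbol $o(1)$ denotes a quantity that tends to zero as $1/n+r\to0$, uniformly over the points under consideration.

Table 1 lists $n-1$ linear forms $\ell$ in $Y=(\zeta,a,b,w)$, each with a weight $\omega$.

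| name | number | form $\ell$ | weight $\omega$ |
|---|---|---|---|
| edges | $2K+1$ | $i^2\zeta-2ia+b$ | $\omega_i$ |
| drivers | $N$ copies | $\zeta+Fa/N$ | $10$ |
| walls | $2$ | $\zeta\pm w$ | $\Lambda$ |
| fine gauges | $2$ | $\zeta\pm r(w+r\zeta)$ | $10$ |
| coarse gauges | $2$ | $\zeta+(\Gamma-1)r^2\zeta\pm\Gamma r(w+r\zeta)$ | $10$ |
| first bias | $1$ | $\zeta-4rw$ | $20$ |
| second bias | $1$ | $\zeta+2rw$ | $40$ |

Table 1.

The drivers move the iterates along the polygon. The walls cause a zigzag in $w$, the biases start it, and the gauges regulate its amplitude.

Let $Y^*=(1,\frac12,\frac1{400},0)$. Let $R_0$ consist of the two walls, one driver, and the edge $i=-K$. Their forms are linearly independent. **For these four forms we replace the weight by $\Lambda/\ell(Y^*)$.** Both walls keep the weight $\Lambda$.

The $n$ variables of our problem are

$$u\qquad\text{and}\qquad u+\omega\,\ell(Y)\quad(\ell\text{ in Table 1}). \tag{1.5.1}$$

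As $(u,Y)$ ranges over $\mathbb R^5$, these vectors fill a five-dimensional subspace, which we take as $\ker A$. The $m=n-5$ rows of $A$ express the remaining variables through $u$ and the variables in $R_0$. The objective is

$$c^Tx=u+\eta\zeta,\qquad\text{where }\ \zeta=(x_++x_--2u)/(2\Lambda) \tag{1.5.2}$$

and $x_\pm$ are the wall variables. All entries of $A$ and $c$ are rational numbers of $O(\log(n/\rho_0))$ bits. The starting basis has nonbasic set $R_0$.

**Proposition 4.** The example satisfies Conditions 1–3, and $c^Tx^0=1/n$.

**Proof** The point $e/n$ corresponds to $u=1/n$, $Y=0$. The rows of $A$ are independent by construction. For $x\ge0$, (1.5.2) gives $c^Tx\ge(1-\eta/\Lambda)u\ge0$. The value zero is attained with $u=\zeta=a=w=0$ and a suitable $b>0$. □

On the slice $\zeta=1$ the edge forms are the $p_i$. There we write

$$u=\eta v,\qquad W=1+w/r .$$

**Proposition 5.** Consider a point of the slice $\zeta=1$ with $v>0$ and $|W|\le\Gamma^3$ at which the assumptions of Proposition 2 hold. Step 4 makes the following variables nonbasic: $u$, the edges $j,j+1$ of Proposition 2(a), and one gauge. The gauge is fine if $|W|<1$ and coarse if $|W|>1$. This basis fails the test of Step 1.

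**Proof** A set $R$ of four variables is the nonbasic set of a basis exactly when these variables and $e^Tx$ are independent linear forms on $\ker A$. Step 4 selects a basis of maximum total value. By matroid duality, $R$ is obtained by scanning the variables in increasing order and keeping those that preserve this independence.

All forms $\ell$ are positive at the point, so $u$ comes first. The edges $j,j+1$ come next, because $\omega\ell>9$ for every form that is not an edge. The increased weight of the edge $-K$ does not affect this.

The terms in $w$ cancel in $\sum\omega\ell$, so $e^Tx$ does not depend on $w$. At the point $u=w=p_j=p_{j+1}=0$, $\zeta=1$, all variables are nonnegative and $e^Tx>0$. Hence the three chosen variables and $e^Tx$ are independent, and they span all forms that do not involve $w$.

The fourth choice is therefore the smallest variable involving $w$, which is a gauge. The smallest fine and coarse forms are $1-r^2|W|$ and $1+(\Gamma-1)r^2-\Gamma r^2|W|$. Comparing them gives the stated alternative.

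In the basic solution $u=0$. If also $\zeta=0$, then $a=b=w=0$, contrary to $e^Tx=1$. So the objective value $\eta\zeta$ is not zero. □

# Part 2
# The Iterates on the Example

## 2.1 Entering the Trap

An iterate, represented on the slice $\zeta=1$ and equipped with the basis from Step 4, is called *trapped* if:

(T1) $1/2\le nv\le2$;

(T2) $\Gamma^{-2}\le|W|\le\Gamma^3$;

(T3) $p_i\ge1/(10F)$ for all $i$;

(T4) the nonbasic edges are $j,j+1$, with $j\ge0$, $\min(p_j,p_{j+1})\le1/100$ and $M_j\ge300$;

(T5) $j\le K/2$.

**Lemma 2.1** The set $R_0$ defines a basis that fails the test of Step 1. At $x^0$ we have $\rho=1-o(1)$, and $x^1$ is trapped.

**Proof** Work on the slice $u=1$ with coordinates $y_i=\Lambda\ell_i(Y)/\ell_i(Y^*)$, $i\in R_0$. The starting point is $y=0$, and $x_i=1+y_i$ for $i\in R_0$.

If all $|y_i|\le\Lambda$, then $\zeta,w=O(1)$, $a=O(n)$ and $b=O(n^2)$. Hence every form $\ell$ has coefficients $O(n^2/\Lambda)$ as a function of $y$. In Proposition 1 we obtain

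$$n\mu=e+O(n^3/\Lambda),\qquad g=-e+O(n^3/\Lambda).$$

Thus $e^T\mu\ne1$. Since $D=I$, the set $R_0$ defines a basis of $\bar A$. Its basic solution has $Y=-(u/\Lambda)Y^*$ with $u\ne0$, so its objective value $u(1-\eta/\Lambda)$ is not zero.

By (1.3.2), the direction in $y$ is $(1-4/n)^{-2}e+O(n^3/\Lambda)$. The four nonbasic entries of $s$ are $1+o(1)$ and the others are $O(1/n)$. Hence $\rho=1-o(1)$.

The search line contains the rays of the points $(u,Y)=(\eta v,\hat Y)$, $v>0$, for a fixed $\hat Y$ with

$$\hat\zeta=1,\qquad \hat w=O(n^3/\Lambda),\qquad \ell(\hat Y)=\ell(Y^*)+O(n^5/\Lambda)\quad\text{for every }\ell .$$

Along them, $v\,\partial f/\partial v=nv-1+o(1)$ for $1/2\le nv\le2$. This derivative changes sign, so Proposition 1(b) shows that $x^1$ satisfies (T1).

At $x^1$ we have $W=1+o(1)$ and $p_i=i(i-1)+\frac1{400}+o(1)$. By Proposition 5 the nonbasic edges are $0$ and $1$, and $\psi_0=800+o(1)$. Thus (T2)–(T5) hold. □

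## 2.2 One Iteration in the Trap

Fix a trapped iterate. Let $\ell_\gamma$ be the form of its nonbasic gauge. Put $\kappa=1$ if this gauge is fine and $\kappa=\Gamma$ if it is coarse. A dot denotes the derivative along the line $x+td$ of Proposition 1 in the slice $\zeta=1$.

**Lemma 2.2** There are $\beta_1,\beta_2\in[F/8,F]$ with $0\le\beta_1-\beta_2\le C_0$ such that

$$\frac{\dot v}{v}=1-nv+o(1),\qquad r\dot w=-\frac{2W}{\kappa^2}+o(1), \tag{2.2.1}$$

$$\frac{\dot p_j}{p_j}=1+\beta_1p_j+o(1),\qquad \frac{\dot p_{j+1}}{p_{j+1}}=1-\beta_2p_{j+1}+o(1). \tag{2.2.2}$$

Moreover, $\|h\|^2=G^2+4W^2/\kappa^2+o(1)$, where

$$G^2=(1-nv)^2+(1+\beta_1p_j)^2+(1-\beta_2p_{j+1})^2\in[1,9F^2].$$

**Proof** Up to an additive constant, on the slice we have

$$f=f_1(v)+f_2(a,b)+f_3(w)-\sum_\ell\log\Big(1+\frac{\eta v}{\omega\ell}\Big). \tag{2.2.3}$$

Here

$$f_1=n\log(1+v)-\log v,\qquad f_2=-\sum_i\log p_i-N\log(1+Fa/N),$$

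and $f_3$ is the sum of $-\log\ell$ over the walls, gauges and biases.

We use the coordinates $(\log v,\log p_j,\log p_{j+1},\log\ell_\gamma)$. Every $\ell$ is bounded below by a positive constant and has derivatives $O(\Theta)$ in these coordinates. So the last sum in (2.2.3) has gradient $O(n\Theta\eta)=o(1)$. The Jacobian from these coordinates to the logarithms of the nonbasic variables is $I+O(\eta)$.

*The term $f_1$.* We have $vf_1'(v)=nv-1+o(1)$.

*The term $f_2$.* Put $F_a=F/(1+Fa/N)$, which lies in $[F/2,3F/2]$. With sums over $i\ne j,j+1$, define

$$\beta_1=\frac{F_a}2+\sum\frac{j+1-i}{p_i},\qquad \beta_2=\frac{F_a}2-\sum\frac{i-j}{p_i}.$$

Proposition 2(b) gives the stated bounds on $\beta_1,\beta_2$. By (1.4.1) and (1.4.2),

$$p_j\frac{\partial f_2}{\partial p_j}=-1-\beta_1p_j,\qquad p_{j+1}\frac{\partial f_2}{\partial p_{j+1}}=-1+\beta_2p_{j+1}.$$

*The term $f_3$.* Whenever $W=O(1)$, the walls contribute $2w+O(r^3)$ to $f_3'$, the biases contribute $2r+O(r^3)$, and each pair of gauges contributes $O(r^3)$. Thus

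$$f_3'(w)=r\big(2W+O(r^2)\big). \tag{2.2.4}$$

The form $\ell_\gamma$ has value $1+o(1)$ and slope $\pm\kappa r$. Hence the derivative of $f_3$ with respect to $\log\ell_\gamma$ is $\pm2W/\kappa+o(1)$.

These formulas determine $g$ up to $o(1)$ and show that $g=O(1)$. Since $\frac1n\sum_i\log x_i=\log(\eta(1+v))-f/n$, we have $\mu=O(1/n)$. By Proposition 1, $h=g+o(1)$, and the relative rates of the nonbasic variables are $-g+o(1)$. The assertions follow. □

**Lemma 2.3** At a trapped iterate, $\rho>\rho_0$. The line search ends at some $t>0$ with $t=O(r^2)$. It changes $f$ and $a$ by $O(r^2)$, and it multiplies $v$ and every $p_i$ by $1+O(r^2)$. The new value $W'$ of $W$ satisfies

$$|W'|=\kappa^2Q/|W|\qquad\text{for some } Q\in[1/\Gamma,\Gamma]. \tag{2.2.5}$$

**Proof** By (1.4.2), Proposition 2(b) and Lemma 2.2, the squared relative rates of the edges have sum $O(1)$. Each driver has relative rate $O(1/n)$. The variable $u$, the gauges and the biases have relative rates $O(1)$. The walls have relative rates $\pm\dot w(1+o(1))$. Therefore

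$$r^2\|s\|^2\le r^2\|D^{-1}d\|^2=8W^2/\kappa^4+o(1)\le2\|h\|^2 .$$

So $\rho\ge r/\sqrt2>\rho_0$.

Now put $t=r^2T$, with $T\ge0$ in a fixed bounded interval. All variables change by factors $1+o(1)$ and stay positive. The quantities $v$ and $p_i$ change by factors $1+O(r^2)$, and

$$W(t)=W-2TW/\kappa^2+o(1).$$

The derivative of $f_1+f_2$ along the line is $-G^2+o(1)$ at $t=0$. Its second derivative is $O(1)$, by the bounds on the relative rates. The last sum in (2.2.3) still has derivative $o(1)$. Using (2.2.4), we obtain

$$\begin{aligned}\frac{d}{dt}f(x+td)&=-G^2-\frac{4W\,W(t)}{\kappa^2}+o(1)\\ &=-G^2-\frac{4W^2}{\kappa^2}+\frac{8W^2}{\kappa^4}\,T+o(1).\end{aligned} \tag{2.2.6}$$

This is negative at $T=0$. By (T2) and $G^2\le9F^2$, it is positive at some $T$ depending only on $F$. Proposition 1(b) places the next iterate between these two values.

Thus $t=O(r^2)$, and the bounds on the changes follow. At the stationary point, the first line of (2.2.6) gives (2.2.5) with $Q=G^2/4+o(1)\in[1/5,3F^2]$. □

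**Lemma 2.4** The successor of a trapped iterate satisfies (T1)–(T4), however ties are broken.

**Proof** Primes denote values at the new point.

*(T1).* By (2.2.1), $v$ increases if $nv\le3/4$ and decreases if $nv\ge3/2$. Its relative change is $o(1)$. Hence (T1) persists.

*(T2).* We use Proposition 5 and (2.2.5). If $\kappa=1$, then $\Gamma^{-2}\le|W|\le1$, so $\Gamma^{-1}\le|W'|\le\Gamma^3$. If $\kappa=\Gamma$, then $1\le|W|\le\Gamma^3$, so $\Gamma^{-2}\le|W'|\le\Gamma^3$.

*(T3).* By (2.2.2), $p_j$ increases, and $p_{j+1}$ increases if $p_{j+1}\le1/(5F)$. The other $p_i$ are at least $4/9$. All relative changes are $o(1)$, so (T3) persists.

*(T4).* We have $|M_j-\psi_j|<2$, and hence $\psi_j\ge298$. Let $k\in\{j,j+1\}$ index the smaller of $p_j,p_{j+1}$. Then $p_k\le1/149$, so $p_k'\le1/100$. By Propositions 2 and 5, the new nonbasic edges are consecutive and include $k$.

They cannot be $j-1,j$. In that case Proposition 2(a) would give $p_{j+1}'\ge4/9$, so by (2.2.2) the step would have decreased $p_{j+1}$. It increased $p_j$, and so it would have increased $p_{j-1}=2+2p_j-p_{j+1}$. Before the step, $\omega_{j-1}p_{j-1}\ge\omega_{j+1}p_{j+1}$. This inequality would now be strict, which contradicts the choice of $j-1$ over $j+1$.

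So the new index $j'$ is $j$ or $j+1$. It remains to show that $M'_{j'}\ge300$.

Suppose first that $\psi_j>1000$. Then $p_k<1/500$. Thus $\psi'_{j'}\ge1/p_k'\ge400$, and $M'_{j'}\ge398$.

Suppose now that $\psi_j\le1000$. By the convexity of $1/p$ and (2.2.2),

$$\psi_j'-\psi_j\ge-t\big(\psi_j+\beta_1-\beta_2+o(1)\big)\ge-t(1001+C_0).$$

Both $p_j$ and $p_{j+1}$ are at least $10^{-3}$. Hence $\dot p_{j+1}<0$ and $\dot p_j\ge F/(8\cdot10^6)$. By (1.4.1) and the choice of $F$,

$$\frac{a'-a}{100}\ge\frac{tF}{16\cdot10^8}\ge t(1001+C_0).$$

Therefore $M_j'\ge M_j\ge300$, which settles the case $j'=j$. If $j'=j+1$, then $k=j+1$, and Proposition 3 at the new point gives $M'_{j+1}>M'_j$. □

## 2.3 Computational Complexity of the Method

**Theorem 2.1** There are positive absolute constants $n_*,\rho_*,c_1,C_1$ with the following property. Let $n\ge n_*$ and $0<\rho_0\le\rho_*$. Then there are a problem (P) and a starting basis such that:

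(a) The problem satisfies Conditions 1–3, with $m=n-5$ and $c^Tx^0=1/n$. Its entries are rational numbers of $O(\log(n/\rho_0))$ bits.

(b) Run Algorithm A with threshold $\rho_0$, exact line search, tolerance at most $(\rho_0/n)^9$, and any tie-breaking in Step 4. For $0\le k\le c_1n/\rho_0^2$, it neither stops nor calls the safeguard at $x^k$.

(c) For $1\le k\le c_1n/\rho_0^2$,

$$f(x^k)-f(x^{k+1})\le C_1\rho_0^2,\qquad c^Tx^k\ge\tfrac12\,c^Tx^1,\qquad c^Tx^k>(\rho_0/n)^9 . \tag{2.3.1}$$

**Proof** Take the example of Section 1.5, for which (a) has been checked.

By Lemma 2.1, $x^1$ is trapped, with $j=0$. By Lemma 2.4, the iterates remain trapped as long as $j\le K/2$. Each iteration changes $a$ by $O(r^2)$, and $|a-j|<2$. Hence the number of trapped iterates is $\Omega(K/r^2)=\Omega(n/\rho_0^2)$.

At $x^0$ and at these iterates, the basis test fails and $\rho>\rho_0$, by Lemma 2.1, Proposition 5 and Lemma 2.3. Lemma 2.3 also bounds the reduction of $f$.

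It remains to estimate the objective. At a trapped point of the slice $\zeta=1$, the variables outside $R_0$ have sum $O(n^3)$. Thus

$$\frac{e^Tx}{\Lambda}=2+\Big(1+\frac{Fa}N\Big)+\Big(1+\frac jK\Big)^2+o(1),$$

which lies between $3.9$ and $5.6$. After normalization to $e^Tx=1$, the objective $\eta(1+v)/e^Tx$ lies between $\Theta^{-9}/6$ and $\Theta^{-9}/3$. Since $\Theta\le n/(2\rho_0)$, the last two inequalities of (2.3.1) follow, and the tolerance is not reached. □

**Corollary 2.1** Let $I(n,\rho_0)$ be the worst-case number of iterations that Algorithm A, with exact line search, needs to find an optimal basis or to reduce the objective by the factor $(\rho_0/n)^9$. The worst case is over problems with $n$ variables and over starting bases. For $n\ge n_*$ and $\rho_0\le\rho_*$,

$$c_1\frac n{\rho_0^2}\ \le\ I(n,\rho_0)\ \le\ \Big\lceil36\,\frac n{\rho_0^2}\log\frac n{\rho_0}\Big\rceil . \tag{2.3.2}$$

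**Proof** Combine Theorem 2.1 with (1.2.2). □

For example, the threshold $\rho_0=n^{-1/2}$ permits runs of $\Omega(n^2)$ iterations at an accuracy that Karmarkar's algorithm reaches in $O(n\log n)$ iterations. A larger threshold can reject every basis. To see this, let $n$ be even and minimize $x_1$ under the constraints $x_1=\dots=x_{n/2}$ and $x_{n/2+1}=\dots=x_n$. There is one nonbasic variable and all entries of $s$ have equal magnitude, so $\rho=n^{-1/2}$ for every basis.

The theorem also resolves a discrepancy in [9]. The last expression in formula (1.5.12) there, followed in its Table 2, gives the guaranteed reduction as $\rho(1+\alpha^*)/2$, which is linear in $\rho$. The preceding expression equals $\rho\alpha^*(1+\alpha^*)/2$, which is about $\rho^2/2$. By (2.3.1), the quadratic order is the correct one even with exact line search. By (2.3.2), the bound $O(n\rho_0^{-1}\log(1/\varepsilon))$ that the printed value would imply is false.

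We have not determined whether the logarithmic factor in (2.3.2) is necessary, nor the worst case for much smaller tolerances.

## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Annals of the Institute of Statistical Mathematics* 11 (1959).

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry* 2 (2018).

[3] K. M. Anstreicher, The worst-case step in Karmarkar's algorithm, *Mathematics of Operations Research* 14 (1989).

[4] D. A. Bayer and J. C. Lagarias, The nonlinear geometry of linear programming II: Legendre transform coordinates and central trajectories, *Transactions of the American Mathematical Society* 314 (1989).

[5] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica* 4 (1984).

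[6] C. McDiarmid, On the improvement per iteration in Karmarkar's algorithm for linear programming, *Mathematical Programming* 46 (1990).

[7] M. J. D. Powell, On the number of iterations of Karmarkar's algorithm for linear programming, *Mathematical Programming* 62 (1993).

[8] D. F. Shanno and R. E. Marsten, A reduced-gradient variant of Karmarkar's algorithm and null-space projections, *Journal of Optimization Theory and Applications* 57 (1988).

[9] K. Tone, *A Hybrid Method for Linear Programming*, Report 85-B-1, Graduate School for Policy Science, Saitama University (1985).
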